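# A Cancellation Proof of the Expressive Power of the Simplified Higher-Order Weisfeiler-Lehman Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order graph neural networks are commonly justified by coloring tests that outperform the Weisfeiler-Lehman (WL) test. For the HiGCN model of Huang, Zeng, Wu and Lü, this test is SHWL, which hashes at nodes and updates all other simplices linearly. We give a short proof of their theorem that SHWL on clique complexes is strictly more powerful than WL. The proof examines only the stable coloring, where one subtraction shows that nodes of equal color have equally colored neighborhoods. It covers all nonzero coefficients. With the usual symbolic colors, the theorem needs no further hypothesis. It also holds for every injective numerical hash, provided that colors record simplex order and the test stops. Counterexamples show that neither proviso can be dropped.

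## 1 Introduction

Message passing along edges cannot tell a hexagon from two triangles. More generally, its ability to distinguish graphs is bounded by the WL test (Xu et al. 2019). One remedy is to treat the cliques of a graph as simplices and let them carry messages too.

The flower-petals model of Huang et al. (2024) does this economically, since each larger simplex communicates only with its own nodes. The associated simplified higher-order WL test (SHWL) saves more by updating these simplices linearly. The main theoretical result of that work is that SHWL is nevertheless strictly more powerful than WL.

The original argument compares three colorings: WL, SHWL, and a version of SHWL restricted to edges. It matches two rounds of the restricted test with each round of WL. This is delicate because a linear update can merge colors. However, the stopping rule says that no colors merge or split in the last round, and that round is all we need.

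**Main contributions.** We prove the theorem by cancellation at the stable coloring, with no auxiliary test and no matching of rounds. The whole proof is Appendix A, and it relies on no outside result. The original statement leaves the set of colors unspecified, so we treat both symbolic and numerical colors. Appendix B, which the proof does not use, shows that the statement is false for unrestricted numerical colors.

## 2 Related Work

**Color refinement.** A node coloring is *equitable* if nodes of equal color have the same multiset of neighbor colors. It is classical that such a coloring refines WL (see Ramana, Scheinerman, and Ullman 1994), and we reprove this below. The pair $C_6$, $2C_3$ is also standard.

The closest precedents for our argument concern hypergraphs. Böker (2019, Section 2.1) recovers WL from hypergraph refinement by removing a node's own color from the color multiset of each incident edge. Bonomo-Braberman and Tilli (2020, Theorem 3.7) pass from an equitable partition of the incidence matrix to one of the graph. Our addition is that stability permits this removal even when the update is linear and not injective.

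**Higher-order WL tests.** Bodnar et al. (2021) proved that their simplicial WL test on clique complexes is strictly more powerful than WL. Later variants include the categorical tests of Choi, Kim, and Yun (2026) and the simplified cellular test of Vialle et al. (2026). These tests hash at every order, so their guarantees do not directly cover a linear update.

## 3 Preliminaries

Graphs are finite and simple, $N(v)$ is the set of neighbors of $v$, and $\{\!\{\cdot\}\!\}$ denotes a multiset.

**Definition 3.1 (Clique complex).** A *simplicial complex* $\mathcal K$ is a finite family of nonempty node sets, called *simplices*, that contains every nonempty subset of each member. The *order* of $\sigma$ is $|\sigma|-1$. The simplices of orders 0 and 1 form the underlying graph. The *clique complex* of a graph consists of its nonempty cliques.

We write $\mathcal N(v)$ for the set of simplices of positive order that contain $v$.

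**The WL test** starts from a constant node coloring $a^{(0)}$ and iterates
$$
a^{(t+1)}(v)=\operatorname{Hash}\big(a^{(t)}(v),\ \{\!\{a^{(t)}(w): w\in N(v)\}\!\}\big),
$$
where Hash is injective. To compare two graphs, a test is run on their disjoint union. It *distinguishes* them if their histograms of node colors differ in some round.

## 4 Methodology

### 4.1 The SHWL Test

SHWL gives all simplices the same initial color and iterates
$$
c^{(t+1)}(v)=\operatorname{Hash}\big(c^{(t)}(v),\ \{\!\{c^{(t)}(\sigma):\sigma\in\mathcal N(v)\}\!\}\big), \tag{1}
$$
$$
c^{(t+1)}(\sigma)=\alpha\, c^{(t)}(\sigma)+\beta\sum_{v\in\sigma}c^{(t)}(v)\qquad(|\sigma|\ge 2), \tag{2}
$$
with $\alpha,\beta\neq0$. Rule (2) is the nonvanishing linear function of Huang et al. The nodes share one coefficient because their colors enter as a multiset. As in their Algorithm 2, the test runs until the coloring is *stable*, meaning that $c^{(t)}$ and $c^{(t+1)}$ induce the same partition of $\mathcal K$.

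Since (2) adds colors, we must say what colors are. We allow either of two conventions.

- **(S) Symbolic colors.** The initial color is a label, and Hash issues a new label for each new input, as usual for WL. Rule (2) forms formal linear combinations of labels. Equivalently, labels are one-hot vectors.
- **(N) Numerical colors.** Hash is an arbitrary injective map into a real vector space. Each color is stored together with the order of its simplex, so different orders never share a color.

Under (S), the test always stops (Lemma A.2). Under (N), we consider the runs that stop, which are those in which the algorithm returns an output.

### 4.2 Expressive Power

**Theorem 4.1.** *For all $\alpha,\beta\ne0$ and under either convention, SHWL on clique complexes distinguishes every pair of graphs that WL distinguishes, and also a pair that WL does not.*

The idea is that two edges with the same stable color also agree in the next round, so their endpoint sums agree. If one pair of endpoints has equal colors, then so does the other. Appendix A gives the proof.

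**Relation to the original proof.** Huang et al. take it as evident that the full test refines the test restricted to edges. Example B.1 shows that this step, and the theorem itself, can fail for numerical colors that do not record order. They also assert that round $2t$ of the restricted test refines round $t$ of WL. Example B.2 shows that a numerical run that never stops can miss a WL distinction forever. Thus no proof can dispense with either proviso in (N).

**Other update rules.** The proof is unchanged if the coefficients depend on the round or, under (N), on the order. It also covers the HWL test of Huang et al., which replaces (2) by a hash. There, injectivity gives termination and turns equation (3) below into an equality of multisets.

## 5 Conclusion

SHWL refines WL because, once the coloring is stable, an edge and one endpoint determine the color of the other endpoint. It is strictly stronger because its first round counts the simplices at each node.

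# Appendix

## A Proof of the expressive power theorem

**Lemma A.1 (Cancellation).** *Let $c$ be a stable SHWL coloring of a simplicial complex. In every round of WL on the underlying graph, the color of a node $v$ is a function of $c(v)$.*

*Proof.* Let $c'$ be the next coloring. Suppose $c(\sigma)=c(\tau)$ for two simplices of positive order. Stability gives $c'(\sigma)=c'(\tau)$, and subtracting the two instances of (2) gives
$$
\sum_{x\in\sigma}c(x)=\sum_{x\in\tau}c(x). \tag{3}
$$
Also $|\sigma|=|\tau|$. Under (S) this follows by counting the labels in (3), and under (N) it holds by definition.

Now let $c(u)=c(v)$ for two nodes. Then $c'(u)=c'(v)$, so (1) gives a $c$-preserving bijection $\mathcal N(u)\to\mathcal N(v)$. It preserves size, so it matches edges with edges. If it matches $uw$ with $vz$, then (3) reads
$$
c(u)+c(w)=c(v)+c(z),
$$
whence $c(w)=c(z)$. Thus $c(v)$ determines the multiset of $c$-colors on $N(v)$.

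Consequently, if $a^{(t)}$ is a function of $c$, then so is $a^{(t+1)}$. Since $a^{(0)}$ is constant, the lemma follows. ∎

**Lemma A.2 (Termination).** *Under (S), SHWL reaches a stable coloring.*

*Proof.* Every round gives the nodes new labels, because each input begins with a label issued in the previous round. For $t\ge1$ and $|\sigma|\ge2$, the color $c^{(t)}(\sigma)$ involves only labels from before round $t$. It therefore differs from all node colors of round $t$, and deleting the round-$t$ labels from $c^{(t+1)}(\sigma)$ leaves $\alpha c^{(t)}(\sigma)$. So the new color of $\sigma$ determines its old one, and by (1) the same holds for nodes. Color classes can therefore only split, which happens finitely often. ∎

**Proof of Theorem 4.1.** Apply Lemma A.1 to the disjoint union of the two clique complexes. If the stable node histograms agree, then the WL histograms agree in every round. So SHWL distinguishes every pair that WL does.

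For strictness, take $C_6$ and $2C_3$. Both are 2-regular on six nodes, so WL does not distinguish them. In their clique complexes, $|\mathcal N(v)|$ equals 2 and 3, respectively, so (1) distinguishes them in the first round. ∎

## B Necessity of the provisos for numerical colors

Both examples use real colors, initial color 0, and $\alpha=\beta=1$. We define Hash injectively on the countably many inputs that occur. By cardinality, it extends to an injective real-valued map on all inputs.

**Example B.1 (The test stops, but colors do not record order).** In $K_{3,3}$, replace each of two nodes by a triangle, attaching its three edges to different corners. Attach a leaf to each of the other four nodes. Call the result $G$ if the replaced nodes were adjacent, and $H$ otherwise. Only $H$ has a node with three neighbors of degree 4, so WL distinguishes the graphs.

In both graphs, every non-leaf lies in three non-pendant edges and in exactly one further simplex of positive order, either a triangle or a pendant edge. Put $h_0=0$, $h_t=10^t$ for $t\ge1$, and $s_t=\sum_{r<t}h_r$. Define
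$$
\operatorname{Hash}\big(h_t,\{\!\{2s_t,2s_t,2s_t,3s_t\}\!\}\big)=h_{t+1},\qquad
\operatorname{Hash}\big(2h_t,\{\!\{3s_t\}\!\}\big)=2h_{t+1}.
$$
These inputs are pairwise distinct, as are the outputs. By induction, both complexes have the following colors in round $t$.

| Simplices | Number | Color |
|---|---|---|
| Non-leaves | 10 | $h_t$ |
| Leaves | 4 | $2h_t$ |
| Non-pendant edges | 15 | $2s_t$ |
| Pendant edges and triangles | 6 | $3s_t$ |

The four colors are distinct for $t\ge2$. Hence the test stops without distinguishing $G$ from $H$.

**Example B.2 (Colors record order, but the test never stops).** Take eight *middle* nodes, two of each type $(i,j)\in\{0,1\}^2$. Add nodes $m_0,m_1$, and join each node of type $(i,j)$ to $m_j$. Attach a leaf to $m_1$ and to every middle node with $i=1$. Finally, add two *centers* and join each middle node to exactly one of them:

- In $G$, each center receives one node of each type.
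- In $H$, one center receives the nodes with $i=j$, and the other receives those with $i\ne j$.

Both graphs are triangle-free. The middle nodes are exactly those of degree 2 or 3. A node of type $(i,j)$ has degree $2+i$, and it has a neighbor of degree 5 exactly when $j=1$. WL therefore recognizes the four types in round 2. It distinguishes the graphs in round 3, since only $G$ has a node adjacent to all four types.

Give the remaining nodes the types $m_0$, $m_1$ and "center", and classify each leaf by the type of its neighbor. Put $s_t(v)=\sum_{r<t}c^{(r)}(v)$, so that $c^{(t)}(uv)=s_t(u)+s_t(v)$. We choose Hash round by round to maintain two properties:

1. Node colors depend only on type.
2. On middle nodes, $s_t$ depends only on $i$ or only on $j$.

While these hold, the next input to Hash depends only on type. For a center, this is because its neighbors have each value of $i$ twice and each value of $j$ twice. For any other node, its type determines the types of its neighbors. So property 1 persists, and it remains to arrange property 2.

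Edge colors vanish in rounds 0 and 1, so we may set $c^{(1)}(v)=\deg v$ and $c^{(2)}(v)=10\deg v$. Property 2 then holds for $t\le3$, with $s_3=22+11i$ on middle nodes. Since $c^{(2)}(uv)=\deg u+\deg v$, from round 3 onward each middle type has an input shared with no other type.

Suppose $t\ge3$ and $s_t=f(i)$ on middle nodes, with $f(0)\ne f(1)$. Give type $(i,j)$ the color
$$
c^{(t)}=g(j)-f(i),
$$
taking $g(0)$ and $g(1)-g(0)$ so large that the four values are distinct and unused. Give the other inputs distinct unused values. Then $s_{t+1}=g(j)$, and we continue with the roles of $i$ and $j$ exchanged. Inputs from different rounds begin with different colors, so this defines an injective Hash.

The graphs have equally many nodes of each type and equally many edges between any two types. Their histograms therefore agree in every round. By Lemma A.1, the run never becomes stable.
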